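# Data Poisoning at a Horizon-Free Cost in General-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of faking a unique equilibrium in a long general-sum Markov game, when the learners' state includes a fixed, sufficiently large number of recent periods. In every ergodic game, the optimal poison per period tends to half the largest amount by which the target policy leaves a player below its minmax value. If no player is left below, and the usual full-dimensionality condition holds, the *total* poison is bounded independently of the horizon. The attacker rewrites a bounded number of final periods and changes all earlier rewards by arbitrarily small amounts. The poisoned game has exactly one Markov perfect equilibrium, and it follows the target in all but a small fraction of periods. Thus every folk-theorem payoff can be approximately forced at bounded cost. If the environment has at least two states, one attack works on every model within distance $\rho$ of the poisoned game, at an extra cost of $O(\rho^{1/3})$ per period.

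## 1 Introduction

Reward poisoning can make offline learners adopt an equilibrium chosen by an attacker. For two-player zero-sum Markov games, Wu et al. (2024a) give a linear program for this task. It moves the attacker's Theory of Mind (ToM), the set of games the learners may believe, into the Unique Nash (UN) set of a target policy. Does an attacker who wants to control $H$ periods have to pay for $H$ periods? We show that in general-sum games it often does not, and we identify the targets for which it must.

**Problem Statement: Long-Horizon Poisoning.** A group of $N$ learners estimates a Markov game with horizon $H$ and computes a Markov perfect equilibrium (MPE). Their state consists of the current state of the environment and the last $m$ periods of play. The attacker changes rewards so that the MPE is unique and follows a target $\pi^\dagger$ in all but an $\eta$ fraction of periods. We ask how the least total change grows with $H$ when $m$ and $\eta$ are fixed.

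The obvious attacks do not give a bounded cost. Subsidizing the target costs a constant in every period. A folk theorem may make the target one equilibrium among many, but the learners can then choose another. A bonus at the end is not enough either, because $m$ untouched periods can erase its effect on all earlier play (Proposition 3).

Our attack has three parts.

(i) Poison in the last periods makes the players indifferent in one stage game, where an arbitrarily small poison then decides how they randomize.

(ii) This randomization acts as a payment for the preceding $m$ periods. We choose the payment so that those periods have a unique equilibrium and begin with another tie. The construction therefore repeats backward in time.

(iii) Ties amplify model errors, and repeated ties could amplify them exponentially. We let noise in the environment choose the sign of each tie-breaking poison, which cancels the amplification to first order.

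Earlier attacks install dominant-strategy equilibria (Wu et al. 2023), unique equilibria of zero-sum games (Wu et al. 2024a,b), or equilibria with discrete rewards (Han et al. 2026). Online attacks and implementation schemes can be cheap because off-path changes are rarely paid for (Monderer and Tennenholtz 2004; Ma, Wu, and Zhu 2022; Liu and Lai 2023). An offline attacker pays for such changes, and our cost counts them.

The closest ideas come from repeated games. Folk theorems prove that equilibria with given payoffs *exist*, including for finite horizons (Benoît and Krishna 1985), Markov games (Dutta 1995), and bounded memory (Hörner and Olszewski 2009). We take the use of indifference from Piccione (2002) and Ely and Välimäki (2002). We take blocks in which each player's value is set by a neighbor from Hörner and Olszewski (2006). Bounded-memory equilibria built on indifference are known to be fragile under payoff perturbations (Bhaskar 1998; Bhaskar, Mailath, and Morris 2008). Weinstein and Yildiz (2013) obtain uniqueness by perturbing hierarchies of beliefs, whereas our learners share one game with complete information.

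Learners commonly include recent play in their state. Pricing algorithms that condition on past prices are one example (Calvano et al. 2020), and collusion is then a natural target.

Our contributions are the exact long-run price of any deterministic stationary target, a bounded total price for individually rational targets, and a tolerance to model error that does not shrink with the horizon. Relative to the folk theorems, the new steps are uniqueness in every subgame, including mixed punishments by any number of players, and the cancellation in (iii). All proofs are in the appendix.

## 2 Offline Attack on a Normal-form Game

### 2.1 The Unique Nash Set (UN) of a Normal-form Game

There are $N\ge2$ players. Player $i$ has a finite action set $\mathcal A_i$ that contains two actions named $0$ and $1$. A game is a tuple of payoff functions $G_i$ on $\mathcal A=\prod_i\mathcal A_i$, extended to independent mixed actions by expectation.

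**Definition 1 (Robustly Unique).** A game is *robustly unique* if every game in some neighborhood of it has exactly one Nash equilibrium.

On such a neighborhood the equilibrium is continuous in the payoffs, since the Nash correspondence has a closed graph. A game in which every player has a strictly dominant action is robustly unique.

Our first result says that control over the other players' payoffs suffices to hold one player to its minmax value, with no second equilibrium.

**Proposition 1 (Punishment Game).** For every player $i$, function $f:\mathcal A\to\mathbb R$ and $\epsilon>0$, there is a robustly unique game $G$ with $f\le G_i\le f+\epsilon$ in which the equilibrium payoff of $i$ is at most
$$\min_{\sigma_{-i}}\max_{a_i}f(a_i,\sigma_{-i})+3\epsilon .$$
The minimum is over independent mixed actions of the other players.

### 2.2 The Cheapest Way to Break a Tie

Arrange the players in a cycle and write $x_i(a)=\mathbb I\{a_{i+1}=1\}$. In the game with payoffs $Mx_i(a)$, every player is indifferent among all its actions. We break the tie with a version of the cyclic matching pennies game of Jordan (1993).

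**Definition 2 (Signal Game).** Fix $\zeta>0$. Let $p\in[\zeta,1-\zeta]^N$, and let $k\in\mathbb R^N$ satisfy $\zeta\le|k_i|\le1$ and have exactly one negative entry. The signal game is
$$\Gamma^{p,k}_i(a)=k_i\,\mathbb I\{a_i=1\}\,(x_i(a)-p_i)-\mathbb I\{a_i\notin\{0,1\}\}.$$

We identify $z\in[0,1]^N$ with the mixed profile on $\{0,1\}^N$ under which $\mathbb E\,x_i(a)=z_i$. For a game $d$ and $b\in\{0,1\}$, let $d_i^b(z)$ be the payoff of $i$ when it plays $b$ and the others follow $z$.

**Proposition 2 (Tie Breaking).** Let $M>0$ and $\iota\in(0,1]$, and suppose $|d_i(a)|\le r\le\iota\zeta^2/(8N)$. Then the game $Mx_i+\iota\Gamma_i^{p,k}+d_i$ has exactly one Nash equilibrium, and the payoff of $i$ in it is
$$Mp_i+d_i^0(p)-M\,\frac{d_i^1(p)-d_i^0(p)}{\iota k_i}+O\!\left(\frac{r^2}{\iota^2}\right).\tag{1}$$
The constant depends only on $N,\zeta,M$. If $d=0$, the equilibrium is $p$ and the payoff is $Mp_i$.

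A poison of size $\iota$ therefore moves values by amounts of order $M$. The third term of (1) shows the drawback: errors are multiplied by $1/\iota$.

## 3 Offline Attack on a Markov Game

### 3.1 The Unique Nash Set (UN) of a Markov Game

The environment has a finite state set $\Omega$, rewards $u_i:\Omega\times\mathcal A\to[-1,1]$ and transitions $P(\omega'\mid\omega,a)$. We assume throughout that it is *ergodic*: there are $\ell\ge1$ and $\kappa>0$ such that, from any state and under any play, every state has probability at least $\kappa$ of occurring exactly $\ell$ periods later. Repeated games are the case $|\Omega|=1$.

The learners' state in period $h$ is the *window*
$$s=(\omega_{h-m},a_{h-m},\dots,\omega_{h-1},a_{h-1},\omega_h),$$
truncated when $h\le m$. The stage game $Q_h(s,\cdot)$ is the current reward plus the expected continuation value. An MPE plays a Nash equilibrium in every stage game. It is unique exactly when backward induction meets only stage games with one equilibrium. In that case it is also the only subgame perfect equilibrium.

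**Definition 3 (Poison).** A poison $\Delta$ adds $\Delta_{i,h}(s,a)$ to the reward of player $i$. Its *size* is
$$\|\Delta\|=\sum_{h=1}^H\max_{i,s,a}|\Delta_{i,h}(s,a)|.$$

Applying $\Delta$ to any dataset of $K$ episodes has $L_1$ cost at most $NK\|\Delta\|$. Conversely, if each $(h,s,a)$ occurs at least $n$ times, moving the empirical means by $\Delta$ costs at least $n\|\Delta\|$.

**Definition 4 (Unique Nash).** For a target $\pi^\dagger:\Omega\to\mathcal A$, the set $\mathcal U(\pi^\dagger;L)$ consists of the games on windows that have exactly one MPE, and in which this MPE has $a_h\ne\pi^\dagger(\omega_h)$ in at most $L$ periods in expectation.

For $\pi:\Omega\to\mathcal A$, let $V^\pi_{i,t}(\omega)$ be the expected true reward of $i$ over $t$ periods. Define the minmax values by $\underline V_{i,0}=0$ and
$$\underline V_{i,t+1}(\omega)=\min_{\sigma_{-i}}\max_{a_i}\,(u_i+P\underline V_{i,t})(\omega,a_i,\sigma_{-i}).$$

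**Lemma 1 (Long-run Values).** Let $C_0=2\ell/\kappa$. Each of $V^\pi_{i,t}$ and $\underline V_{i,t}$ varies by at most $C_0$ over $\Omega$. There are numbers $v_i(\pi)$ and $\underline v_i$ with $|V^\pi_{i,t}-tv_i(\pi)|\le C_0$ and $|\underline V_{i,t}-t\underline v_i|\le C_0$ for all $t$.

**Definition 5 (Price of a Target).** Let $F$ be the convex hull of the vectors $v(\pi)$, and let $F^*=\{w\in F:w\ge\underline v\}$. The game is *full-dimensional* if $F^*$ has nonempty interior in $\mathbb R^N$. The *price* of $\pi^\dagger$ is
$$\lambda=\tfrac12\max_i\big(\underline v_i-v_i(\pi^\dagger)\big)_+ .$$
The target is *individually rational* if $\lambda=0$.

### 3.2 The Cheapest Way to Move a Markov Game into UN

**Theorem 1 (Horizon-Free Attack).** Fix a full-dimensional game, a target $\pi^\dagger$ and $\eta\in(0,1)$. For every sufficiently large $m$ there is a constant $B$ such that, for every $H$ and every $\iota\in(0,1]$, some poison $\Delta$ has the following properties.

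1. Its entries have absolute value at most $2$ in the last $B$ periods and at most $\lambda+\iota$ in all others. In particular, $\|\Delta\|\le(\lambda+\iota)H+2B$.
2. The poisoned game belongs to $\mathcal U(\pi^\dagger;\eta H+B)$.

Neither $m$ nor $B$ depends on $H$ or $\iota$. For an individually rational target, $\iota=1/H$ gives $\|\Delta\|\le2B+1$ at every horizon.

The term $\lambda H$ cannot be improved, even if the attacker gives up uniqueness.

**Theorem 2 (Lower Bound).** For any $m$, suppose some MPE of the poisoned game misses $\pi^\dagger$ in at most $L$ periods in expectation. Then
$$\|\Delta\|\ge\lambda H-(1+C_0/2)L-C_0 .$$

Let $\mathrm{OPT}(H,m,\eta)$ be the infimum size of a poison that moves the game into $\mathcal U(\pi^\dagger;\eta H)$.

**Corollary 1 (Folk Theorem for Poisoning).**

1. In every ergodic game and for every $\epsilon>0$, we have $|\mathrm{OPT}(H,m,\eta)/H-\lambda|\le\epsilon$ when $\eta$ is small enough, $m$ is large enough given $\eta$, and $H$ is large enough given $m$.
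2. In a full-dimensional game, $\pi^\dagger$ is individually rational if and only if, for every $\eta$ and all large $m$, $\sup_H\mathrm{OPT}(H,m,\eta)<\infty$.
3. In a full-dimensional game, fix $w\in F^*$, $\epsilon>0$ and a sufficiently large $m$. For all large $H$, a poison of size bounded independently of $H$ yields a unique MPE whose expected true payoff per period is within $\epsilon$ of $w$.

### 3.3 Moving the Attacker's Theory of Mind (ToM) into UN

Learners work with estimated models, so an attack that needs exact ties would be of little use.

**Definition 6 (Theory of Mind).** The set $\mathcal T_\rho(\Delta)$ contains every game on windows whose rewards are within $\rho$ of $u+\Delta$ and whose distributions of the next environment state are within $\rho$ of $P$ in $L_1$. The errors may depend arbitrarily on the period, window and joint action.

**Theorem 3 (Robust Attack).** In Theorem 1, suppose $|\Omega|\ge2$. There is $c>0$, independent of $H$ and $\iota$, such that the poison can be chosen to also satisfy
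$$\mathcal T_\rho(\Delta)\subseteq\mathcal U(\pi^\dagger;\eta H+B)\qquad\text{for all }\rho\le c\,\iota^3 .$$

The condition $|\Omega|\ge2$ only supplies noise. A repeated game in which the learners also observe one irrelevant coin flip per period satisfies it.

**Example 1 (Confidence Bound Learners).** Suppose $\lambda=0$, observed rewards are bounded, and each $(h,s,a)$ has probability bounded below by a constant in each of $K$ independent episodes. Suppose the learners solve any model within $O(\sqrt{\log(H/\delta)/K})$ of their empirical one. The attacker adds $\Delta$ to the recorded rewards. By Hoeffding's inequality, with probability at least $1-\delta$, every such model lies in $\mathcal T_\rho(\Delta)$ for a $\rho$ of the same order. Once $\rho\le c$, Theorem 3 gives a successful attack with $L_1$ cost
$$O\big(K+HK^{5/6}\log^{1/6}(H/\delta)\big).$$
For $K\ge H^6\log(H/\delta)$ this is $O(K)$, although the dataset holds $NHK$ rewards. The poison does not depend on the sample.

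Some poison has to remain throughout the horizon. The proof of this adapts an argument of Bhaskar (1998).

**Proposition 3 (Small Poisons Are Necessary).** Suppose $u$ does not depend on $\omega$, $P$ does not depend on $a$, and $u$ has a single Nash equilibrium $a^\circ$, which is pure. Let $\pi^\dagger(\omega)\ne a^\circ$ for all $\omega$, and let $\rho\ge0$. If $\mathcal T_\rho(\Delta)\subseteq\mathcal U(\pi^\dagger;H/2)$, then in at least $H/(2m+2)$ periods $\Delta$ has an entry of absolute value greater than $\rho$.

## 4 A Worked Example

In the prisoner's dilemma $u_i(a)=2a_j-a_i$, where $j$ is the other player and action $1$ is cooperation, memory $m=1$ suffices. Let $a'$ be the previous joint action. Set $k=(-1,1)$ and $p_i=0.49+a_i'/2$, with $p_i=0.98$ in the first period. The attacker adds $\iota\Gamma^{p,k}$ in every period. In the last period only, it also refunds the cost $a_i$ of cooperating.

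The last stage game is $2x_i+\iota\Gamma_i^{p,k}$. By Proposition 2 its value is $2p_i=0.98+a_i'$. This value refunds the cost of cooperating one period earlier, so the earlier stage game has the same form up to a constant. By induction the MPE is unique, and each player cooperates with probability $0.98$ in every period.

With $H=1000$ and $\iota=10^{-4}$, the size of this attack is at most $1.1$. Against learners with $m=0$, every period with any cooperation needs a poison of at least $1/2$, so the same amount of cooperation costs at least $490$.

## 5 Discussions

Zero-sum games are an exceptional case. They are never full-dimensional, and $\lambda$ is half the distance between the target's payoff and the value of the game. Every target that transfers payoff therefore has linear cost. In a full-dimensional game, a whole region of payoffs has bounded cost.

The attack uses parts of the state that are irrelevant to the true rewards and transitions, so removing them blocks it. In the setting of Proposition 3, the proof also shows that exact rewards in periods $h,\dots,h+m$ protect period $h$ from any attack that installs a unique MPE.

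Our results have limits. The required memory depends on the game, the target and $\eta$, and we have not optimized $B$ or $c$. For individually rational targets in full-dimensional games covered by Theorem 3 and Proposition 3, the cost of robustness per period lies between orders $\rho$ and $\rho^{1/3}$. We do not know the correct exponent.

## Appendix

### Proof of Proposition 1

Call the players other than $i$ punishers. Choose a fully mixed profile $\sigma$ of the punishers against which $i$ earns at most the minmax value of $f$ plus $\epsilon$.

Each punisher sets one action aside. From the remaining actions, form disjoint pairs, each made of actions of two different punishers, until no further pair can be formed. All leftover actions belong to a single punisher $j^*$, chosen arbitrarily if none are left. Let $\mathcal A'$ consist of these leftovers and the action that $j^*$ set aside.

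Suppose the punishers follow $\sigma$, except that $j^*$ may redistribute its mass on $\mathcal A'$. Any payoff function $\varphi$ for $i$ then defines a zero-sum matrix game on $\mathcal A_i\times\mathcal A'$, and the map from $\varphi$ to this matrix is linear and onto. We use two published facts:

- Matrices with a unique equilibrium are dense (Bohnenblust, Karlin, and Shapley 1950).
- At a unique equilibrium, unused actions are strictly worse, and the linear system of indifference and normalization equations on the supports is square and nonsingular (Wu et al. 2024b, Lemma 2).

Choose $\varphi$ with $f\le\varphi\le f+\epsilon$ whose matrix has a unique equilibrium. Since $j^*$ can follow $\sigma$, the value of the matrix is at most the minmax value of $f$ plus $2\epsilon$.

For $\gamma>0$, define $G^\gamma$ as follows. Player $i$ gets $\varphi$ and every punisher gets $-\varphi$. In addition, for each pair $(\alpha,\beta)$ with owners $j,j'$, player $j'$ pays player $j$ the amount
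$$\gamma^{-1}\big(\mathbb I\{a_j=\alpha\}-\sigma(\alpha)\big)\big(\mathbb I\{a_{j'}=\beta\}-\sigma(\beta)\big).$$

Let $\mu$ be an equilibrium of $G^\gamma+E$, where $E$ has entries in $[-1,1]$. For each paired action write $\mu(\alpha)=\sigma(\alpha)+\gamma y_\alpha$. Up to terms that do not depend on the owner's action, the payments give a bonus $b_\alpha=y_\beta$ to $\alpha$, a bonus $b_\beta=-y_\alpha$ to $\beta$, and zero bonus to unpaired actions.

We first bound $y$. Let $S_j=\sum_{\alpha\in\mathcal A_j}b_\alpha(\mu(\alpha)-\sigma(\alpha))$. The two terms of each pair cancel, so $\sum_jS_j=0$. Since $\mu_j$ is a best response and the remaining payoff terms are bounded,
$$S_j\ge\Big(\min_\alpha\sigma(\alpha)\Big)\Big(\max_{\mathcal A_j}b-\min_{\mathcal A_j}b\Big)-O(1).$$
Each punisher has an action with zero bonus. Hence $y=O(1)$, uniformly in $\gamma$ and $E$.

For small $\gamma$, every paired action therefore has positive probability, and so does each punisher's set of unpaired actions. The equilibrium is determined by $y$, by $\mu_i$, and by the conditional distribution $\nu$ of $\mu_{j^*}$ on $\mathcal A'$. These satisfy:

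(a) $\mu_i$ is a best response, and $\nu$ is a best response within $\mathcal A'$.

(b) Each paired action ties with its owner's best unpaired action.

Written with the bonuses, these conditions remain meaningful at $\gamma=0$, and they define a closed set in $(y,\mu_i,\nu,\gamma,E)$. At $(\gamma,E)=(0,0)$, condition (a) selects the equilibrium of the matrix game, and (b) then determines $y$.

By compactness, for small $(\gamma,E)$ every equilibrium is close to this solution. It has the same supports, because unused actions are strictly worse. It therefore solves a fixed smooth square system of indifference and normalization equations. At $(0,0)$ the Jacobian of this system is block triangular. Its diagonal blocks are the nonsingular systems of the matrix game and a signed permutation in $y$. The implicit function theorem allows only one nearby solution, and an equilibrium always exists.

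Thus $G^\gamma$ is robustly unique for small $\gamma>0$. The payoff of $i$ tends to the value of the matrix as $\gamma\to0$, which gives the bound. ∎

### Proof of Proposition 2

Since $2r<\iota$, action $0$ strictly dominates the actions outside $\{0,1\}$. Let $D_i=d_i^1-d_i^0$. At a profile $z$, the gain of player $i$ from playing $1$ rather than $0$ is $\iota k_i(z_i-p_i)+D_i(z)$.

Suppose an equilibrium has $z_i\in\{0,1\}$. The first term of the gain has absolute value at least $\iota\zeta^2>2r$, so player $i$ has a strict best response. Hence $z_{i-1}\in\{0,1\}$ and
$$\operatorname{sign}(z_{i-1}-p_{i-1})=\operatorname{sign}(k_i)\operatorname{sign}(z_i-p_i).$$
Going once around the cycle gives a contradiction, because exactly one $k_i$ is negative.

The equilibria are therefore the interior solutions of $z_i=p_i-D_i(z)/(\iota k_i)$. The right side maps $[0,1]^N$ into its interior, with Lipschitz constant at most $4Nr/(\iota\zeta)\le1/2$ in the maximum norm. So there is exactly one solution. It satisfies $z=p+O(r/\iota)$, and hence
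$$z_i=p_i-D_i(p)/(\iota k_i)+O(r^2/\iota^2).$$
The equilibrium payoff equals the payoff of action $0$, which is $Mz_i+d_i^0(z)$. This gives (1). ∎

### Proof of Lemma 1

Let $V_t$ be either sequence, and let $\operatorname{sp}V=\max V-\min V$. Each $V_{t+\ell}(\omega)$ is the expectation, under some play, of $\ell$ rewards plus $V_t$ at the state reached. A minimizer of $V_t$ is reached with probability at least $\kappa$. Hence $\operatorname{sp}V_{t+\ell}\le2\ell+(1-\kappa)\operatorname{sp}V_t$, which gives $\operatorname{sp}V_t\le C_0$.

The sequence $\max V_t$ is subadditive and $\min V_t$ is superadditive. By Fekete's lemma and the bound on the span, they have a common growth rate $v$, and $\min V_t\le tv\le\max V_t$. ∎

### Proof of Theorem 1

We divide time into *blocks* of $m$ periods, numbered $t=0,\dots,m-1$. A block history is $\xi=(\omega_0,a_0,\dots,a_{m-1},\omega_m)$. It is exactly the window at the start of the next block. Period $0$ is the *signal period*, and $x=x(a_0)\in\{0,1\}^N$ is the *mode* of the block.

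**Step 1: a plan for each mode.** Choose $w^\circ$ and $\delta_0\in(0,1]$ such that $w^\circ+\delta_0(2x-\mathbf 1)\in F^*$ for all $x$. Put
$$g=(1-\tfrac\eta2)v(\pi^\dagger)+\tfrac\eta2w^\circ,\qquad c_0=\tfrac\eta2\delta_0,\qquad w^x=g+c_0(2x-\mathbf 1).$$
Then $w_i^x\ge\underline v_i-2\lambda$. By Carathéodory's theorem, $w^x$ is a convex combination of at most $N+2$ vectors $v(\pi)$, with weight at least $1-\eta/2$ on $\pi^\dagger$.

Form a cycle of $m_1$ periods that runs these policies one after another, for times proportional to their weights. By Lemma 1, its expected reward from any state is within $(N+2)(C_0+1)$ of $m_1w^x$. Fix $m_1$ so that this error is at most $c_0m_1/4$ and $\pi^\dagger$ fills at least a $1-2\eta/3$ fraction of the cycle.

The *plan* of mode $x$ repeats the cycle during periods $1,\dots,m-1$. For large $m$, it has three properties.

- It prescribes $\pi^\dagger$ in all but $\eta m$ periods of the block.
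- From any period $t\ge1$ and any state, the expected remaining reward of $i$ is within $c_0m/3$ of $(m-t)w_i^x$.
- The expected reward $U_i(\omega_0,a_0)$ of the whole block is within $c_0m/3$ of $mw_i^x$.

A *deviation* is a period $t\ge1$ in which the joint action differs from the plan. Let $\bar u_i=u_i$ up to and including the first deviation of the block, and $\bar u_i=u_i-2\lambda$ after it.

**Step 2: payments for one block.** We construct an integer $M$ and a function $p(\xi)\in(0,1)^N$. In the block with rewards $\bar u$ and terminal payments $Mp_i(\xi)$, they will satisfy:

(A) Every stage game in periods $1,\dots,m-1$ is robustly unique. While no deviation has occurred, following the plan is strictly dominant.

(B) The stage game in period $0$ is $mg_i+Mx_i(a_0)$.

(C) On histories with no deviation, $p(\xi)$ depends only on $(\omega_0,a_0)$.

Write the payment as $Mx_i+Y_i(\xi)$. We will arrange that
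$$Y_i(\xi)>0\ \text{ if }x_i=0,\qquad Y_i(\xi)<0\ \text{ if }x_i=1.\tag{2}$$
Any integer $M>\max|Y_i(\xi)|$ then gives $p_i=x_i+Y_i/M\in(0,1)$. The term $Mx_i$ is fixed after period $0$, so we omit it when checking (A).

*Histories with no deviation.* Set $Y_i=mg_i-U_i(\omega_0,a_0)$. This is at least $2c_0m/3$ if $x_i=0$ and at most $-2c_0m/3$ if $x_i=1$. So (2) and (C) hold, and (B) will follow from (A).

*Histories with a deviation.* Let $\theta$ be the first deviation, and let $I$ be the set of players who deviate in that period. If $I=\{i\}$ and $x_i=0$, call $i$ *punished*. Otherwise nobody is punished. We specify a game $G_t(\omega,\cdot)$ for each later period.

If nobody is punished, let $G_{j,t}(\omega,a)=-\mathbb I\{a_j\ne0\}$.

If $i$ is punished, start from $W_m=0$ and work backward. Apply Proposition 1 with $\epsilon=1/m$ to $f_t(\omega,\cdot)=(u_i+PW_{t+1})(\omega,\cdot)$. Let $G_t(\omega,\cdot)$ be the resulting game and $W_t(\omega)$ the equilibrium payoff of $i$. By induction, $W_t\le\underline V_{i,m-t}+3(m-t)/m$. Shift the other players' payoffs in each game so that their equilibrium payoffs are zero.

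For a punished player $i$, set
$$Y_i=1+\sum_{t>\theta}(G_{i,t}-f_t)(\omega_t,a_t).$$
For every player $j$ who is not punished, set
$$Y_j=(1-2x_j)Z-\mathbb I\{j\in I\}-\bar u_j(\omega_\theta,a_\theta)+\sum_{t>\theta}(G_{j,t}-\bar u_j)(\omega_t,a_t).$$
There are finitely many histories, so (2) holds for a large constant $Z$.

By backward induction, the stage game in each period $t>\theta$ equals $G_t(\omega_t,\cdot)$ plus a constant for each player. It is therefore robustly unique. The same induction shows that, in period $\theta$, the stage payoff of an unpunished player $j$ is $(1-2x_j)Z-\mathbb I\{j\in I\}$.

It remains to check dominance for a player $j$ in a period $t\ge1$ with no earlier deviation.

- If another player deviates in period $t$, then $j$ is unpunished whatever it does, and deviating loses $1$.
- If the others comply and $x_j=1$, deviating gives $-Z-1$. This is worse than complying when $Z$ is large.
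- If the others comply and $x_j=0$, deviating makes $j$ punished. By Lemma 1 this gives at most $(m-t)(\underline v_j-2\lambda)+O(1)\le(m-t)w_j^x+O(1)$, with a constant independent of $m$. Complying gives at least $(m-t)w_j^x-c_0m/3+2c_0m/3$, which is greater for large $m$.

This proves (A).

**Step 3: the poison.** Let $B=2M+m$. If $H\le2M$, replace every reward by $-\frac12\mathbb I\{a_i\ne0\}$, and the theorem holds. Otherwise split the horizon into whole blocks, one final signal period, $2M$ payout periods, and fewer than $m$ leftover periods.

For each window $s$, fix a vector $k(s)$ as in Definition 2. Any choice works here, and the proof of Theorem 3 makes a specific one. In the first period of the game, use $p_i=1/2$ and $k=(-1,1,\dots,1)$. Define the poison as follows.

- In the signal period of each block, add $\iota\Gamma^{p(s),k(s)}$.
- In the other periods of a block, add $\lambda$ to every reward if the block has had no earlier deviation, and add $-\lambda$ otherwise. The rewards become $\bar u+\lambda$.
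- In the final signal period, replace the rewards by $\iota\Gamma^{p(s),k(s)}$.
- In a payout period with previous joint action $a'$, replace the reward of $i$ by $\frac12x_i(a')-\frac12\mathbb I\{a_i\ne\mathbb I\{a_i'=1\}\}$.
- In a leftover period, replace the reward of $i$ by $-\frac12\mathbb I\{a_i\ne0\}$.

This poison satisfies the first claim of the theorem.

**Step 4: backward induction.** The leftover periods have strictly dominant actions and value zero. With $n$ payout periods remaining, the value of $i$ is $\frac n2x_i(a')$. Indeed, by induction a player's action does not affect its own continuation value, so repeating its signal is strictly dominant.

The final signal period therefore has the stage game
$$\text{const}_i+Mx_i(a)+\iota\Gamma_i^{p(s),k(s)}(a),\tag{3}$$
where the constant does not depend on $s$ or $a$.

Suppose a signal period has this form. By Proposition 2 it has one equilibrium, with value $\text{const}_i+Mp_i(s)$. This is the terminal payment of Step 2 for the preceding block. By (A), the later stage games of that block have unique equilibria. By (B), its signal period again has the form (3).

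The MPE is thus unique and follows the plan in every block. It misses $\pi^\dagger$ in at most $\eta H+B$ periods. ∎

### Proof of Theorem 2

Assume $\lambda>0$, and let $i$ attain the maximum in its definition. By Lemma 1, the advantage of any joint action over $\pi^\dagger$ is at most $2+C_0$. Telescoping the values of $\pi^\dagger$ shows that the true expected reward of $i$ in the MPE is at most $Hv_i(\pi^\dagger)+C_0+(2+C_0)L$.

Against any policies of the others, player $i$ can secure a true expected reward of at least $\min_\omega\underline V_{i,H}(\omega)\ge H\underline v_i-C_0$. The poison changes the reward of any trajectory by at most $\|\Delta\|$. Since $i$ has no profitable deviation,
$$Hv_i(\pi^\dagger)+C_0+(2+C_0)L+\|\Delta\|\ge H\underline v_i-C_0-\|\Delta\|.$$
Rearranging gives the claim. ∎

### Proof of Corollary 1

Theorem 2 gives the lower bound in part 1 and the necessity of individual rationality in part 2. For sufficiency in part 2, apply Theorem 1 with $\eta/2$ and $\iota=1/H$ when $H\ge2B/\eta$. For smaller $H$, replace all rewards by $-\mathbb I\{a_i\ne\pi_i^\dagger(\omega)\}$.

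For the upper bound in part 1, note that full-dimensionality was used only in Step 1. Without it, fix a small $c_0>0$ and let every plan be $\pi^\dagger$. Add a further poison $2c_0x_i$ in each block period $t\ge1$ with no earlier deviation, and count it in $\bar u_i$ and $U_i$. Step 1 then holds with $g=v(\pi^\dagger)+c_0\mathbf 1$, and the other steps are unchanged. The size is at most $(\lambda+2c_0+\iota)H+2B$.

For part 3, replace $v(\pi^\dagger)$ by $w$ in Step 1 and set $\lambda=0$. Each $w^x$ lies in $F$ and within $O(\eta)$ of $w$. The expected payoff per period is therefore within $O(\eta+B/H)$ of $w$. ∎

### Proof of Theorem 3

Constants in this proof may depend on the game, $\pi^\dagger$, $\eta$ and $m$. They do not depend on $H$, $\iota$ or $\rho$.

**Step 1: choosing the signs.** Take $m\ge N\ell$ and fix $\omega^\circ\in\Omega$. For a block history, let
$$J(\xi)=1+\#\{1\le j\le N-1:\omega_{j\ell}=\omega^\circ\}.$$
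Let $\mathbb P$ and $\mathbb E$ refer to a block that starts with $(\omega_0,a_0)$, follows the plan, and has the true transitions $P$. By ergodicity and $|\Omega|\ge2$,
$$q_i=\mathbb P(J=i\mid\omega_0,a_0,\omega_m)\in(0,1).$$
For every block history, with or without deviations, define
$$k_i(\xi)=\begin{cases}-q_i&\text{if }J(\xi)=i,\\ 1-q_i&\text{otherwise.}\end{cases}$$
Exactly one entry is negative, and
$$\mathbb E\left[\frac1{k_i(\xi)}\,\middle|\,\omega_0,a_0,\omega_m\right]=\frac{q_i}{-q_i}+\frac{1-q_i}{1-q_i}=0.\tag{4}$$
There are finitely many histories, so one $\zeta>0$ serves for all the vectors $p$ and $k$ that we use.

**Step 2: the other periods are stable.** Fix a game in $\mathcal T_\rho(\Delta)$, and write $\tilde Q,\tilde V$ for its stage games and values. Outside the signal periods, the construction has finitely many stage games up to additive constants. They do not depend on $H$ or $\iota$, and all are robustly unique.

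Applying continuity $m-1$ times gives $\epsilon_1\in(0,1)$ with the following property. Suppose $\rho\le\epsilon_1$ and, in some signal period, $\tilde V_i(s)$ is within $\epsilon_1$ of $\text{const}_i+Mp_i(s)$ for all $i$ and $s$. Then every stage game of the preceding $m-1$ periods has one equilibrium, and the plan remains strictly dominant until a deviation occurs.

For small $\rho$, the dominant actions of the payout and leftover periods also persist, and their values change by $O(\rho)$.

**Step 3: an invariant for signal periods.** Let $r=c_1\iota^2$, with $c_1$ fixed below. We show by backward induction that in every signal period
$$\tilde Q_i(s,a)=\text{const}_i+Mx_i(a)+\iota\Gamma_i^{p(s),k(s)}(a)+e_i(\omega,a)+\tilde e_i(s,a),\tag{5}$$
where $\omega$ is the current environment state, $|e_i|\le r$, and $|\tilde e_i|\le C_1\rho$. The point is that the larger error $e$ does not depend on the past. In the final signal period, (5) holds with $e=0$.

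Assume (5) in some signal period. For small $c_1$, and $c$ small enough that $C_1\rho\le r$, Proposition 2 applies with $d=e+\tilde e$. Each stage game has one equilibrium. If a block precedes this period, the window is its history $\xi$. Writing $p=p(\xi)$, formula (1) gives
$$\tilde V_i(\xi)-\text{const}_i-Mp_i=e_i^0(\omega_m,p)-M\,\frac{e_i^1(\omega_m,p)-e_i^0(\omega_m,p)}{\iota k_i(\xi)}+O\!\left(\frac\rho\iota+\frac{r^2}{\iota^2}\right).\tag{6}$$
The right side is $O(r/\iota)$, so it is at most $\epsilon_1$ in absolute value for small $c_1$. By Step 2, the preceding block has unique stage equilibria after its signal period, and it follows the plan after every $a_0$.

Let $e_i'(\omega_0,a_0)$ be the expectation of (6) under $\mathbb E$. The reward errors in the block total at most $m\rho$, and its law differs from $\mathbb P$ by at most $m\rho$ in $L_1$. The span of $\tilde V_i$ is at most $M+2$. Together with (B), this shows that the preceding signal period has the form (5), with $e'$ in place of $e$ and with $|\tilde e_i|\le C_1\rho$ for a fixed $C_1$.

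**Step 4: the error does not grow.** By (C), $p$ is constant under $\mathbb E$ once $(\omega_0,a_0)$ is fixed. Conditioning on $\omega_m$ and using (4), the second term on the right of (6) has expectation exactly zero.

The expectation of the first term is an average of $e_i$ over $\Omega\times\mathcal A$. For every $(\omega_0,a_0)$, this average puts weight at least $\kappa'=\kappa\zeta^N$ on the point $(\omega^\circ,\mathbf 0)$. Move the number $\kappa'e_i(\omega^\circ,\mathbf 0)$ into $\text{const}_i$. What remains satisfies
$$|e_i'|\le(1-\kappa')r+C_2\left(\frac\rho\iota+\frac{r^2}{\iota^2}\right)\le(1-\kappa')r+C_2\left(\frac c{c_1}+c_1\right)r$$
for a constant $C_2$ independent of $c_1$ and $c$. Choose $c_1\le\kappa'/(2C_2)$ and then $c\le\kappa'c_1/(2C_2)$, both also small enough for the earlier steps. Then $|e_i'|\le r$, which closes the induction.

Every stage game thus has one equilibrium, and the unique MPE follows the plan in every block. The game belongs to $\mathcal U(\pi^\dagger;\eta H+B)$. ∎

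### Proof of Proposition 3

Call a period *heavy* if $\Delta$ has an entry of absolute value greater than $\rho$ in it. Erase the poison from all other periods. The resulting game is in $\mathcal T_\rho(\Delta)$, so each of its stage games has one equilibrium.

Suppose none of the periods $h,\dots,\min(h+m,H)$ is heavy. The continuation value after these periods does not depend on anything observed before $\omega_{h+1}$. Going backward to period $h+1$, the same holds for each stage game, and hence for its unique equilibrium value. So the value in period $h+1$ is a function of $\omega_{h+1}$ alone. Since actions do not affect transitions, the stage game in period $h$ is $u$ plus constants, and $a^\circ$ is played.

The target is played with positive probability in at least $H/2$ periods. Each such period $h$ has a heavy period among $h,\dots,h+m$, and one heavy period serves at most $m+1$ of them. ∎
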